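# On the Necessity of Small Coordinate Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendelson and Philips (2004) proved that a sample-dependent class of functions generalizes if it lies in a symmetric class whose coordinate projections have small Rademacher averages. We prove a converse. Take any distribution-free, data-dependent generalization bound, and replace its complexity term by the median of that term over bootstrap resamples. The result is matched, up to an absolute constant and at the same sample size, by a bound that comes from small coordinate projections. Resampling costs at most a factor of two for margin, PAC-Bayes and empirical Bernstein bounds, and without it the converse is false. The proof shows that the bootstrap supplies an ω-function for every notion of luckiness. It rests on a geometric fact: the intersection of two independent random sets with small Rademacher averages lies, with high probability, in a fixed set with a small Rademacher average. We also characterize the uniform Glivenko-Cantelli property for random classes that survive resampling, and prove a converse for learning algorithms under a fixed distribution.

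**Keywords:** data-dependent generalization bounds, luckiness, coordinate projections, bootstrap, Bernoulli processes

## 1. Introduction

A class of functions that is fixed in advance satisfies the uniform law of large numbers if and only if its coordinate projections are small (Vapnik and Chervonenkis, 1971; Mendelson, 2002). When the class or its complexity term depends on the sample, one relies instead on sufficient conditions, such as *luckiness* (Shawe-Taylor et al., 1998) and *algorithmic luckiness* (Herbrich and Williamson, 2002).

Mendelson and Philips (2004) traced these conditions to one principle. Let $\sigma$ be the sample and $\tau$ an independent copy of it. Suppose that a random class $F_n(\sigma)$ is contained, with high probability, in a class $H(\sigma,\tau)$ that does not depend on the order of the $2n$ points. If the coordinate projection of $H(\sigma,\tau)$ has a small Rademacher average, then all the functions in $F_n(\sigma)$ generalize. They checked case by case that several known bounds arise in this way. This leaves open whether a data-dependent bound can hold for any other reason.

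In this article we show that it cannot, provided that the bound survives resampling of the data.

The setting is the following. Let $F$ be a class of functions from $\Omega$ to $[-1,1]$, for example a loss class. Let $\sigma=(X_1,\dots,X_n)$ and $\tau=(Y_1,\dots,Y_n)$ be independent samples from a measure $\mu$, and write $\mathbb E_\sigma f$ for the mean of $f$ on $\sigma$. A *penalty* is an arbitrary function $\pi:F\times\Omega^n\to[0,\infty]$. It is *valid* if, for every $\mu$,

$$Pr\big\{\forall f\in F,\ |\mathbb E_\mu f-\mathbb E_\sigma f|\le\pi(f,\sigma)\big\}\ge 3/4. \tag{1.1}$$

A bootstrap resample $\sigma^*$ consists of $n$ points drawn from $\sigma$ with replacement, and $Pr_*$ denotes probability over this draw. For any penalty, valid or not, and for $0<p<1$, define

$$\Delta(\sigma,\sigma^*):=\sup_{g\in F}\big(|\mathbb E_\sigma g-\mathbb E_{\sigma^*}g|-\pi(g,\sigma^*)\big)_+,$$

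$$\omega_p(f,\sigma):=\min\big\{t\in[0,\infty]:\ Pr_*\{\pi(f,\sigma^*)+\Delta(\sigma,\sigma^*)\le t\}\ge p\big\}. \tag{1.2}$$

Thus $\Delta$ is the amount by which the penalty fails when the sample plays the role of the population, and $\omega_p$ can be computed from the data. If $\pi$ is valid, then $\omega_{1/4}$ is at most the bootstrap median of $\pi$.

Our main result, Theorem 3.1, associates with every penalty an increasing family of symmetric classes $H_r(\sigma,\tau)$ whose Rademacher averages are at most $nr$ on every double sample. For every $\mu$, with probability at least $1-\delta$, every $f\in F$ satisfies

$$f\in H_r(\sigma,\tau)\qquad\text{for}\qquad r=C\Big(\omega_p(f,\sigma)+\sqrt{\tfrac1n\log\tfrac2{p\delta}}\Big). \tag{1.3}$$

Both hypotheses of Mendelson and Philips, smallness and symmetry, can therefore be recovered from the bare fact that a bound is true. No logarithmic factor is lost and nothing is assumed about the structure of $F$. Moreover, $\omega_p$ is itself a generalization bound, with the optimal leading constant $e$. This addresses a difficulty they pointed out, namely that each luckiness function needs its own ω-function and its own proof of ω-smallness.

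Later work on random classes has produced further sufficient conditions (Foster et al., 2019; Sachs et al., 2023) and limitations on what bounds can achieve (Nagarajan and Kolter, 2019; Gastpar et al., 2024). The closest converses we know concern certified learning of a fixed class. Gollakota, Klivans and Kothari (2023) showed that testable learning requires small Rademacher averages, and Dughmi and Pour (2026) showed that one learner competes with every certifiable error rate. Both results square the sample size, because a certificate may count collisions in the sample. The same obstruction is present here (Section 4.4), and resampling removes it. Bootstrap estimates of overfitting go back to Efron (1983), and were analysed for fixed classes by Fromont (2007) and Arlot (2009).

The article is organized as follows. Section 2 proves the geometric theorem that produces symmetric classes. Section 3 proves the main result. Section 4 treats Glivenko-Cantelli classes, luckiness and algorithmic luckiness, and shows that resampling cannot be omitted.

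We close the introduction with notation. For $V\subset\mathbb R^N$ put $R(V):=\mathbb E\sup_{v\in V}|\langle\varepsilon,v\rangle|$, where $\varepsilon$ is a vector of independent Rademacher variables, and put $R(\emptyset)=0$. The projection of $V$ onto a set of coordinates $A$ is $V/A$, so that $R(V/A)\le R(V)\le R(V/A)+R(V/A^c)$. Similarly, $G/\zeta$ is the coordinate projection of a class $G$ onto a sample $\zeta$. For a vector $x$ we write $x(A):=\sum_{i\in A}x_i$. A map defined on samples is *symmetric* if it does not depend on the order of the points.

The Euclidean unit ball is $B_2^N$, relative entropy is $\mathrm{KL}$, and mutual information is $I$. The letters $c,C$ denote positive absolute constants which may change from line to line, and $C_\eta$ depends only on $\eta$. As is customary, we assume that the events considered are measurable. This is automatic when $\Omega$ is countable.

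## 2. Symmetrization

A symmetric class cannot use the information of which half of the double sample is the training set. Once the $2n$ points are fixed, constructing such a class amounts to covering a random subset of $\mathbb R^{2n}$ by a deterministic one. We show that this is possible whenever the set lies in two small random sets that are sufficiently independent.

**Definition 2.1** *Let $0<\kappa\le1$. Two finitely valued random variables $U_1,U_2$ with joint law $P$ are $\kappa$-independent if every law $Q\ll P$ satisfies*

$$\mathrm{KL}(Q_1\|P_1)+\mathrm{KL}(Q_2\|P_2)\le(2-\kappa)\,\mathrm{KL}(Q\|P)+1/\kappa, \tag{2.1}$$

*where the subscripts denote marginals.*

Independent variables are $1$-independent. Apart from the additive constant, (2.1) is the entropy form of hypercontractivity (see Carlen and Cordero-Erausquin, 2009).

**Theorem 2.2** *Let $U_1,U_2$ be $\kappa$-independent. For $i=1,2$ and each value $u$ of $U_i$, let $V_i(u)\subset DB_2^N$ satisfy $R(V_i(u))\le r$. Then for every $0<\delta<1$ there is a deterministic set $H\subset DB_2^N$ such that*

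$$Pr\{V_1(U_1)\cap V_2(U_2)\subset H\}\ge1-\delta\qquad\text{and}\qquad R(H)\le C\kappa^{-2}\big(r+D\sqrt{\log(2/\delta)}\big).$$

The proof replaces the Rademacher average by a sum of mutual informations, to which (2.1) can be applied. Descriptions of this kind are due to Liu (2025), Zadik (2026), and Liu and Zadik (2026). Lemmas 2.5 and 2.6 are variants of their estimates, and we prove them in the form we need. We use two known theorems.

**Theorem 2.3** *(Talagrand, 1995; Adamczak, Chafaï and Wolff, 2016, Theorem 3.1) Let $\xi$ be a Rademacher vector, or the indicator of a uniformly random subset of $\{1,\dots,N\}$ of a given size. If $h$ is convex and $D$-Lipschitz for the Euclidean norm, then for $u>0$,*

$$Pr\{|h(\xi)-\mathbb Eh(\xi)|\ge u\}\le2e^{-cu^2/D^2}.$$

In particular, $\mathbb Ee^{s(h-\mathbb Eh)}\le e^{Cs^2D^2}$, and

$$Pr\{h(\xi)\le a\}\ge q\quad\Longrightarrow\quad\mathbb Eh(\xi)\le a+CD\sqrt{\log(2/q)}. \tag{2.2}$$

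**Theorem 2.4** *(Bednorz and Latała, 2014, combined with the majorizing measure theorem; see Talagrand, 2021) For every finite $V\subset\mathbb R^N$ there are sets $A_j\subset\mathbb R^N$ with $|A_j|\le2^{2^j}$, and decompositions $v=v'+v''$ of the points of $V$, such that*

$$\|v'\|_1+\sum_{j\ge0}2^{j/2}\operatorname{dist}_2(v'',A_j)\le CR(V).$$

Fix $s_0>0$ and put $s_k:=2^{-k}s_0$. Let $\varphi_k(x):=\sum_i\min\{1,x_i^2/s_k^2\}$, and note that $\varphi_k(x+y)\le2\varphi_k(x)+2\varphi_k(y)$. Since the Gaussian kernel is positive definite, there is a map $\psi$ from $\mathbb R$ to a Hilbert space with $\|\psi(a)-\psi(b)\|^2=2(1-e^{-(a-b)^2})$. Hence $\Psi_k(x):=(\psi(x_i/s_k))_{i\le N}$ satisfies

$$\varphi_k(x-y)\le\|\Psi_k(x)-\Psi_k(y)\|^2\le2\varphi_k(x-y). \tag{2.3}$$

For a finitely valued random vector $Z$ in $\mathbb R^N$ and for $k\ge1$, set

$$O_k:=\Psi_k(Z)+G_k,\qquad I_k:=I(Z;O_k),\qquad\mathcal I(Z):=\sum_{k\ge1}s_kI_k.$$

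Here the $G_k$ are standard Gaussian vectors, independent of each other and of everything else. Each lives in a finite-dimensional subspace containing the values of $\Psi_k(Z)$. Enlarging that subspace does not change $I_k$.

**Lemma 2.5 (Small Sets Carry Little Information)** *If $Z$ takes its values in $V$, then $\mathcal I(Z)\le C(R(V)+s_0)$.*

**Proof.** We may assume that $V$ is finite. Apply Theorem 2.4, taking $A_j=\{v'':v\in V\}$ for all large $j$, so that only finitely many points occur. Let $\gamma_x$ be the law of $\Psi_k(x)+G_k$, and put $\nu:=\sum_j2^{-j-1}|A_j|^{-1}\sum_{a\in A_j}\gamma_a$. Then $I_k\le\mathbb E\,\mathrm{KL}(\gamma_Z\|\nu)$.

Fix $v\in V$ and set $d_j:=\operatorname{dist}_2(v'',A_j)$. Keeping a single term of $\nu$ and using (2.3), we get for every $j$

$$\mathrm{KL}(\gamma_v\|\nu)\le2^{j+1}+2\varphi_k(v')+2d_j^2/s_k^2.$$

Let $j(k)$ be the least $j$ with $d_j\le2^{j/2}s_k$. For this choice the right side is at most $2^{j(k)+2}+2\varphi_k(v')$. If $j(k)=j\ge1$ then $s_k<2^{-(j-1)/2}d_{j-1}$. Summing geometric series therefore gives

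$$\sum_{k\ge1}s_k2^{j(k)+2}\le4s_0+16\sum_{j\ge0}2^{j/2}d_j,\qquad\sum_{k\ge1}s_k\varphi_k(v')\le4\|v'\|_1.$$

The claim follows by averaging over $v=Z$. ∎

**Lemma 2.6 (Chaining)** *Let $\|Z\|_2\le D$. Let $\xi$ be a random vector in $\{-1,1\}^N$, possibly dependent on $Z$, which takes each value with probability at most $2^{1-N}$. Then*

$$\mathbb E\langle\xi,Z\rangle\le C\big(\mathcal I(Z)+s_0+D^2/s_0\big).$$

**Proof.** By the identity of Guo, Shamai and Verdú (2005), $2I_k$ is the integral of the minimum mean square error for $\Psi_k(Z)$ over signal-to-noise ratios in $[0,1]$. That error decreases with the ratio, so

$$\mathbb E\|\Psi_k(Z)-\mathbb E(\Psi_k(Z)|O_k)\|^2\le2I_k.$$

Let $\hat Z_k$ be a value of $Z$ whose image under $\Psi_k$ is nearest to this conditional mean, and let $\hat Z_0:=0$. Put $a_k:=\mathbb E\varphi_k(Z-\hat Z_k)$. By (2.3), $a_k\le8I_k$ for $k\ge1$, and clearly $a_0\le D^2/s_0^2$.

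Let $\Theta_k$ be obtained by truncating each coordinate of $\hat Z_k-\hat Z_{k-1}$ to $[-3s_k,3s_k]$. Then $\mathbb E\|\Theta_k\|_2^2\le18s_k^2(a_k+a_{k-1})$.

Consider coordinate $i$ of $Z-\sum_{k\ge1}\Theta_k$. If $|Z_i-\hat Z_{k,i}|\le s_k$ for all $k\ge0$, nothing is truncated and this coordinate vanishes. Otherwise let $k$ be the first index at which the inequality fails. If $k\ge1$, the coordinate has modulus at most $s_{k-1}+3\sum_{l\ge k}s_l=8s_k$. If $k=0$, its modulus is at most $|Z_i|+3s_0\le4Z_i^2/s_0$. At most $\varphi_k(Z-\hat Z_k)$ coordinates fail at index $k$, so

$$\mathbb E\Big\|Z-\sum_{k\ge1}\Theta_k\Big\|_1\le4D^2/s_0+8\sum_{k\ge1}s_ka_k. \tag{2.4}$$

Let $m_k:=\mathbb E(\xi|O_{k-1},O_k)$, with the convention that $O_0$ is constant and $I_0=0$. The mean of a law on the cube has squared norm at most twice its entropy relative to the uniform law. Since the $O_k$ are independent given $Z$,

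$$\mathbb E\|m_k\|_2^2\le2\big(I(\xi;O_{k-1},O_k)+\log2\big)\le2(I_{k-1}+I_k+\log2).$$

Finally,

$$\mathbb E\langle\xi,\Theta_k\rangle=\mathbb E\langle m_k,\Theta_k\rangle\le s_k\mathbb E\|m_k\|_2^2+s_k^{-1}\mathbb E\|\Theta_k\|_2^2.$$

Sum over $k$ and add (2.4). ∎

**Proof of Theorem 2.2.** Put $\ell:=\log(2/\delta)$ and $s_0:=D/\sqrt\ell$, and fix $\theta>0$. Let $u=(u_1,u_2)$ range over the support of $P$, and $y$ over $\{-1,1\}^N$. Call $(u,y)$ *bad* if there is some $z(u,y)\in V_1(u_1)\cap V_2(u_2)$ with $\langle y,z(u,y)\rangle>\theta$.

Apply the max-flow min-cut theorem to the bipartite graph of bad pairs, with capacity $P(u)/\delta$ at $u$ and capacity $2^{1-N}$ at $y$. One of the following holds.

1. There is a random bad pair $(U,\xi)$ such that the law $Q$ of $U$ satisfies $Q\le P/\delta$, and $\xi$ takes each value with probability at most $2^{1-N}$.
2. There are sets $E_1,E_2$ with $P(E_1)<\delta$ and $Pr\{\varepsilon\in E_2\}<1/2$, such that every bad pair has $u\in E_1$ or $y\in E_2$.

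Suppose that the first alternative holds. Write $U=(U_1,U_2)$, now with law $Q$, and let $Z:=z(U,\xi)$. Apply (2.1) to the conditional law of $U$ given $O_k$, and average. Since $\mathrm{KL}(Q\|P)\le\ell$ and $I(U;O_k)\le I_k$,

$$I(U_1;O_k)+I(U_2;O_k)\le(2-\kappa)I_k+2\ell+1/\kappa.$$

By the chain rule, $I_k=I(U_i;O_k)+I(Z;O_k|U_i)$. Therefore

$$\kappa I_k\le I(Z;O_k|U_1)+I(Z;O_k|U_2)+2\ell+1/\kappa.$$

Given $U_i$, the vector $Z$ lies in $V_i(U_i)$. Multiply by $s_k$, sum over $k$, and apply Lemma 2.5 conditionally. This gives

$$\kappa\,\mathcal I(Z)\le C(r+s_0)+s_0(2\ell+1/\kappa).$$

By Lemma 2.6, $\theta<\mathbb E\langle\xi,Z\rangle\le C_0\kappa^{-2}(r+D\sqrt\ell)$ for an absolute constant $C_0$.

Choose $\theta$ equal to this last quantity, so that the second alternative holds. Set

$$H:=\{0\}\cup\bigcup_{u\notin E_1}\big(V_1(u_1)\cap V_2(u_2)\big).$$

Then $h(\varepsilon):=\sup_{x\in H}\langle\varepsilon,x\rangle$ is at most $\theta$ with probability at least $1/2$. By (2.2), $R(H)\le2\mathbb Eh(\varepsilon)\le2\theta+CD$. ∎

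In our applications the two variables are nested random sets.

**Lemma 2.7 (Nested Subsets)** *Let $U_1\subset U_2\subset\{1,\dots,N\}$ be uniformly distributed among the nested pairs of given sizes. If $U_1$, $U_2\setminus U_1$ and $U_2^c$ each have at least $\eta N$ elements, then $U_1,U_2$ are $\kappa$-independent for some $\kappa$ depending only on $\eta$.*

**Proof.** Colour the three sets $1,2,3$, in that order. For laws $q\ll a$ on $\{1,2,3\}$, let $d:=\mathrm{KL}(q\|a)$. Let $d_1$ be the relative entropy after colours $2$ and $3$ are merged, and $d_2$ the one after $1$ and $2$ are merged.

Suppose that $a$ is *balanced*, meaning that $\min_la_l\ge\eta/2$, and put $h_l:=q_l/a_l$. The chain rule and Pinsker's inequality give

$$d-d_2\ge2a_1^2a_2^2(h_1-h_2)^2,\qquad d-d_1\ge2a_2^2a_3^2(h_3-h_2)^2.$$

Also $d\le\operatorname{var}_a(h)\le a_1(h_1-h_2)^2+a_3(h_3-h_2)^2$. Hence

$$d_1+d_2\le(2-\eta^3/4)\,d. \tag{2.5}$$

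Now let $Q\ll P$, and reveal the colours of the $N$ sites in some order. At each step let $q$ and $a$ be the conditional laws of the next colour under $Q$ and $P$. By the chain rule, $\mathrm{KL}(Q\|P)$ is the sum of $\mathbb E_Qd$ over the steps. Under $P$, the conditional probability that the next site lies in $U_i$ depends only on which earlier sites lie in $U_i$. By the chain rule and convexity, $\mathrm{KL}(Q_i\|P_i)$ is therefore at most the sum of $\mathbb E_Qd_i$.

When $j$ sites remain, $a$ is the vector of colour proportions among them, so $d_1,d_2\le d\le\log j$. Thus (2.5) holds at an unbalanced step with an additional term $\log j$.

Finally, average over a uniformly random order of the sites. For every fixed colouring, the last $j$ sites are unbalanced with probability at most $3e^{-j\eta^2/2}$, by Hoeffding's inequality for sampling without replacement. The additional terms contribute at most $\sum_j3e^{-j\eta^2/2}\log j\le C_\eta$, which proves (2.1). ∎

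## 3. Resampling

Let $\pi^*(f,\sigma)$ be the least $t$ for which $Pr_*\{\pi(f,\sigma^*)\le t\}\ge1/2$. Let $\Delta^+$ and $\omega_p^+$ be defined as in (1.2), but without the absolute value. Throughout this section $\ell:=\log(2/(p\delta))$.

The following theorem is the main result of the article.

**Theorem 3.1** *For every penalty $\pi$ there is a function $\rho:F\times\Omega^{2n}\to(0,\infty]$, symmetric in its second argument, for which the following hold.*

1. *For every $\zeta\in\Omega^{2n}$ and $r>0$, the class $H_r(\zeta):=\{f:\rho(f,\zeta)\le r\}$ satisfies $R(H_r(\zeta)/\zeta)\le nr$.*

2. *For every $\mu$ and $p,\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in F$ satisfies*
$$\rho(f,(\sigma,\tau))\le C\big(\omega_p(f,\sigma)+\sqrt{\ell/n}\big).$$

3. *For every $\mu$ and $p,\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in F$ satisfies*
$$|\mathbb E_\mu f-\mathbb E_\sigma f|\le e\,\omega_p(f,\sigma)+C\sqrt{\ell/n}.$$

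4. *If $\pi$ is valid, then $\omega_{1/4}(f,\sigma)\le\pi^*(f,\sigma)$ for all $f$ and $\sigma$.*

*The same holds with $\omega_p^+$ in place of $\omega_p$, if the absolute values in part 3 and in (1.1) are dropped and part 2 is restricted to functions with $\mathbb E_\tau f\ge\mathbb E_\sigma f$.*

Parts 1 and 2 follow from a statement about a single level of $\omega_p^+$.

**Proposition 3.2** *Let $\pi$ be a penalty, let $t,v>0$, and let $p,\delta\in(0,1)$. There is a symmetric map $H$ with*

$$R(H(\zeta)/\zeta)\le C\big(nt+\sqrt{nv\ell}+\ell\big)\qquad\text{for every }\zeta\in\Omega^{2n},$$

*such that for every $\mu$, with probability at least $1-\delta$, the class $H(\sigma,\tau)$ contains every $f\in F$ for which*

$$\omega_p^+(f,\sigma)\le t,\qquad\mathbb E_{(\sigma,\tau)}f^2\le v,\qquad\mathbb E_\tau f\ge\mathbb E_\sigma f. \tag{3.1}$$

For $v=t\ge1/n$, $p=1/4$ and $\delta=e^{-nt}$, the Rademacher average is at most $Cnt$. This is the scale of the fast rates in Mendelson and Philips (2004, Section 3.2).

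The idea of the proof is that a resample misses a constant fraction of the sample, and the penalty cannot tell the missed points from ghost points. If it nevertheless predicts the sample means correctly, the class it certifies must be small on all the unseen points. The next lemma converts this into a Rademacher average.

**Lemma 3.3 (From Random Subsets to Random Signs)** *Let $V\subset DB_2^N$, and let $A$ be a uniformly random subset of size $\lambda N$, where $0<\lambda<1$. Then*

$$R(V)\le\frac4{\min\{\lambda,1-\lambda\}}\,\mathbb E\sup_{v\in V}\langle\mathbf 1_A-\lambda\mathbf 1,v\rangle_++D.$$

**Proof.** Let $B:=\{i:\varepsilon_i=1\}$ and $\beta:=|B|/N$. Generate $A$ as a random subset of $B$ if $\beta\ge\lambda$, and as a random superset of $B$ otherwise. Then

$$\mathbb E(\mathbf 1_A-\lambda\mathbf 1|\varepsilon)=a(\mathbf 1_B-\beta\mathbf 1),$$

where $a=\lambda/\beta$ in the first case and $a=(1-\lambda)/(1-\beta)$ in the second. In both cases $a\ge\min\{\lambda,1-\lambda\}$.

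Write $\varepsilon=2(\mathbf 1_B-\beta\mathbf 1)+(2\beta-1)\mathbf 1$. The first summand is symmetrically distributed, and Jensen's inequality bounds its contribution by the first term of the claim. The second contributes at most $\mathbb E|2\beta-1|\cdot D\sqrt N\le D$. ∎

**Proof of Proposition 3.2.** Since $R(F/\zeta)\le2n$, we may assume that $\ell\le c_0n$ for a small absolute constant $c_0$. In particular, $n$ is large.

Fix one ordering $\zeta$ of each multiset of $2n$ points. We construct $H(\zeta)$ and use the same class for all other orderings, which makes $H$ symmetric. Given the multiset, the points of $\sigma$ are indexed by a uniformly random $n$-subset $S$ of $\{1,\dots,2n\}$, and condition (3.1) depends only on $S$. It therefore suffices to prove the probability estimate over $S$. Put $D:=\sqrt{2nv}$, discard the functions with $\mathbb E_\zeta f^2>v$, and write $f(A):=\sum_{i\in A}f(\zeta_i)$.

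Let $J\in S^n$ be the sequence of indices of the resample, $T$ its range, and $K:=|T|$. The mean $\bar k$ of $K$ is at most $0.64n$. By McDiarmid's inequality, the event $|K-\bar k|\le\sqrt{n\ell}$ fails with probability at most $2e^{-2\ell}\le p/2$. Let $\mathbb P$ be the law of $(S,J)$ conditioned on this event.

Under $\mathbb P$, the set $S$ is still uniform and $K\le0.7n$. Given $J$, the set $S\setminus T$ is a uniformly random subset of $T^c$ with proportion

$$\lambda:=\frac{n-K}{2n-K}\in\Big[\frac15,\frac12\Big].$$

Define two quantities that depend on $J$ but not on $S$:

$$b_J(f):=n\big(\mathbb E_{\sigma^*}f+\pi(f,\sigma^*)\big),\qquad m_J(f):=\mathbb E(f(S)|J)=f(T)+\lambda f(T^c).$$

*Step 1: the certified class is small on the unseen points.* Call $J$ *good* if $\mathbb P\{\Delta^+\le t\,|\,J\}\ge p\delta/16$. Put $r:=nt+C_1(D\sqrt\ell+\ell)$, where the absolute constant $C_1\ge1$ is chosen in Step 2. For good $J$ let

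$$W(J):=\{f:\ b_J(f)\le m_J(f)+r\}/\zeta,$$

and let $W(J):=\emptyset$ otherwise.

If $\Delta^+\le t$, then $f(S)\le b_J(f)+nt$ for all $f$. Hence, given a good $J$, with probability at least $p\delta/16$,

$$\sup_{w\in W(J)}\langle\mathbf 1_{S\setminus T}-\lambda\mathbf 1_{T^c},w\rangle_+\le2r.$$

By (2.2) and Lemma 3.3,

$$R(W(J)/T^c)\le Cr\qquad\text{for every }J. \tag{3.2}$$

*Step 2: the functions in (3.1) are often certified.* By definition, $\mathbb P\{\Delta^+\le t,\ J\text{ not good}\}\le p\delta/16$. So, outside a set of $S$ of probability at most $\delta/2$, this event has conditional probability at most $p/8$ given $S$. Fix such an $S$, and a function $f$ that satisfies (3.1). We have three estimates.

- With $Pr_*$-probability at least $p$, both $\Delta^+\le t$ and $\pi(f,\sigma^*)\le t$.
- By Bernstein's inequality, $n\mathbb E_{\sigma^*}f\le f(S)+C(D\sqrt\ell+\ell)$, except with $Pr_*$-probability $p/16$.
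- By Theorem 2.3, applied given $K$, we have $f(T)\ge(K/n)f(S)-CD\sqrt\ell$, except with probability $p/16$ under $\mathbb P(\cdot|S)$.

Passing from $Pr_*$ to $\mathbb P(\cdot|S)$ loses at most $p/2$. So all three hold, with $J$ good, with probability at least $p/4$ under $\mathbb P(\cdot|S)$.

Since $f(S^c)\ge f(S)$ and $2\lambda+(1-\lambda)K/n=1$, on this event

$$m_J(f)=\lambda\big(f(S)+f(S^c)\big)+(1-\lambda)f(T)\ge f(S)-CD\sqrt\ell.$$

Thus $b_J(f)\le m_J(f)+r$ if $C_1$ is large enough, and

$$\mathbb P\{f/\zeta\in W(J)\,|\,S\}\ge p/4. \tag{3.3}$$

*Step 3: the vectors that are often certified form a small set.* Let $M\subset\{1,\dots,2n\}$ with $0.8n\le|M|\le n$. Define a law $\mathbb P_M$ by drawing $K$ as under $\mathbb P$, and then drawing $J$ uniformly among the sequences in $M^n$ with $K$ distinct entries. In particular $\mathbb P_S=\mathbb P(\cdot|S)$. We claim that

$$V(M):=\big\{w:\ \mathbb P_M\{w\in W(J)\}\ge p/8\big\}\qquad\text{satisfies}\qquad R(V(M))\le Cr. \tag{3.4}$$

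Put $\theta_i:=1-\bar k/|M|\ge1/5$ for $i\in M$, and $\theta_i:=1$ otherwise. For a fixed $x\in DB_2^{2n}$, Theorem 2.3 shows that, except with $\mathbb P_M$-probability $p/16$,

$$|x(T^c)-\langle\theta,x\rangle|\le\Big|x(T)-\frac K{|M|}x(M)\Big|+\frac{\sqrt{n\ell}}{|M|}|x(M)|\le CD\sqrt\ell.$$

Let $h(\varepsilon,J):=\sup_{w\in W(J)}|\sum_{i\notin T}\varepsilon_iw_i|$, which we take to be zero if $W(J)$ is empty. Fix $\varepsilon$ and $w\in V(M)$, and apply the last estimate to $x_i=\varepsilon_iw_i$. With $\mathbb P_M$-probability at least $p/16$,

$$h(\varepsilon,J)\ge\Big|\sum_i\theta_i\varepsilon_iw_i\Big|-CD\sqrt\ell.$$

Hence, for every $\varepsilon$ and every $s>0$,

$$\exp\Big(s\sup_{w\in V(M)}\Big|\sum_i\theta_i\varepsilon_iw_i\Big|-CsD\sqrt\ell\Big)\le\frac{16}p\,\mathbb E_Je^{sh(\varepsilon,J)}.$$

By (3.2) and Theorem 2.3, $\mathbb E_\varepsilon e^{sh(\varepsilon,J)}\le\exp(Csr+Cs^2D^2)$ for every $J$. Take $s=\sqrt\ell/D$ and use Jensen's inequality to get

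$$\mathbb E\sup_{w\in V(M)}\Big|\sum_i\theta_i\varepsilon_iw_i\Big|\le Cr.$$

The contraction principle removes the weights at the cost of a factor $5$, which proves (3.4).

*Step 4: symmetrization.* Let $M$ be a uniformly random subset of $S$ of size $\lceil0.8n\rceil$. By Lemma 2.7, $M$ and $S$ are $\kappa$-independent for an absolute constant $\kappa$. By Theorem 2.2 and (3.4), there is a set $H_0\subset\mathbb R^{2n}$ with $R(H_0)\le Cr$ and

$$Pr\{V(M)\cap V(S)\not\subset H_0\}\le p\delta/32.$$

Outside a further set of $S$ of probability at most $\delta/2$, this event has conditional probability at most $p/16$ given $S$.

Let $S$ avoid both exceptional sets, let $f$ satisfy (3.1), and put $w:=f/\zeta$. By (3.3), $w\in V(S)$. The average of $\mathbb P_M$ over $M\subset S$ is $\mathbb P_S$, so (3.3) also gives $Pr\{w\in V(M)\,|\,S\}\ge p/8$. Since $p/8>p/16$, there is some $M$ with $w\in V(M)\cap V(S)\subset H_0$. Thus $H(\zeta):=\{f:f/\zeta\in H_0\}$ has the required properties. ∎

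A generalization bound now follows from Corollary 2.5 of Mendelson and Philips (2004). A direct argument gives the best leading constant.

**Proposition 3.4** *For every penalty, every $\mu$ and all $p,\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in F$ satisfies*

$$\mathbb E_\mu f-\mathbb E_\sigma f\le e\,\omega_p^+(f,\sigma)+C\sqrt{\frac{(\mathbb E_\mu f^2+\mathbb E_\sigma f^2)\,\ell}n}+\frac{C\ell}n.$$

**Proof.** Let $J\in\{1,\dots,n\}^n$ be the indices of the resample, with range $T$ and $K:=|T|$. Put $q:=p\delta/4$. Condition on $J$ and $(X_i)_{i\in T}$, and let $\Delta_0$ be the least $x$ for which $\Delta^+\le x$ has conditional probability at least $q$. Then $Pr\{\Delta^+<\Delta_0\}\le q$.

The remaining $X_i$ are independent with law $\mu$. For each $g\in F$, Bernstein's inequality gives a lower bound on $\sum_{i\notin T}g(X_i)$ with conditional probability greater than $1-q$. That event meets $\{\Delta^+\le\Delta_0\}$, and so

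$$\sum_{i\in T}g(X_i)+(n-K)\mathbb E_\mu g\le n\big(\mathbb E_{\sigma^*}g+\pi(g,\sigma^*)+\Delta_0\big)+C\big(\sqrt{n\ell\,\mathbb E_\mu g^2}+\ell\big). \tag{3.5}$$

This inequality does not involve the remaining $X_i$, so it holds for all $g$ at once.

By Markov's inequality, with probability at least $1-\delta$ over $\sigma$ we have $Pr_*\{\Delta^+<\Delta_0\}\le p/4$. Fix such a $\sigma$ and any $f$, and put $a:=\sqrt{n\ell(\mathbb E_\mu f^2+\mathbb E_\sigma f^2)}+\ell$. By Bernstein's inequality, Theorem 2.3 and McDiarmid's inequality, each of

$$n\mathbb E_{\sigma^*}f\le n\mathbb E_\sigma f+Ca,\qquad\sum_{i\in T}f(X_i)\ge K\mathbb E_\sigma f-Ca,\qquad|n-K-n/e|\le C\sqrt{n\ell}$$

fails with $Pr_*$-probability at most $p/8$. Hence some $J$ satisfies all three, together with $\pi(f,\sigma^*)+\Delta_0\le\omega_p^+(f,\sigma)$. For this $J$, (3.5) gives

$$(n-K)(\mathbb E_\mu f-\mathbb E_\sigma f)\le n\omega_p^+(f,\sigma)+Ca.$$

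Replacing $n-K$ by $n/e$ changes the left side by at most $Ca$. ∎

The constant $e$ cannot be improved. Take $\pi=0$, let $F$ consist of the indicators of all Borel subsets of $[0,1]$, and let $\mu$ be uniform. Then $\Delta=\Delta^+=(n-K)/n$, which tends to $1/e$. The indicator of the complement of the sample has deviation $1$.

**Proof of Theorem 3.1.** For $j\ge0$ put $t_j:=2^j/\sqrt n$ and $p_j:=\delta_j:=\exp(-4^j)$. Apply Proposition 3.2 with these parameters and $v=1$, once to $F$ and once to $-F$ with the penalty $(g,\sigma)\mapsto\pi(-g,\sigma)$. Let $H^{(j)}$ be the union of the first class and the negative of the second.

Both one-sided versions of $\omega_{p_j}$ are at most $\omega_{p_j}$, and either $f$ or $-f$ satisfies the last condition in (3.1). So with probability at least $1-2\delta_j$, the class $H^{(j)}(\sigma,\tau)$ contains all $f$ with $\omega_{p_j}(f,\sigma)\le t_j$. Moreover, $R(H^{(j)}(\zeta)/\zeta)\le C_2nt_j$ for an absolute constant $C_2$. This follows from the proposition when $t_j\le1$ and is trivial otherwise. Define

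$$\rho(f,\zeta):=2C_2\inf\{t_j:\ f\in H^{(j)}(\zeta)\}.$$

Part 1 follows by summing a geometric series.

For part 2, let $j_0$ be the least $j$ with $4^j\ge\ell+1$. Then $\sum_{j\ge j_0}2\delta_j\le\delta$, and $\omega_{p_j}\le\omega_p$ for $j\ge j_0$. The least $t_j$ with $j\ge j_0$ and $t_j\ge\omega_p(f,\sigma)$ is at most $2\omega_p(f,\sigma)+C\sqrt{\ell/n}$, as required.

Part 3 is trivial if $\ell>n$. Otherwise it follows from Proposition 3.4, applied to $F$ and $-F$ with $\delta/2$.

For part 4, apply (1.1) to the empirical measure of $\sigma$. It gives $Pr_*\{\Delta=0\}\ge3/4$, and hence $Pr_*\{\pi(f,\sigma^*)+\Delta\le\pi^*(f,\sigma)\}\ge1/4$.

The one-sided statement has the same proof, without $-F$. ∎

## 4. Examples

### 4.1 Glivenko-Cantelli Classes

Say that a random class $F_n(\sigma)\subset F$ *survives resampling* if

$$f\in F_n(\sigma)\quad\Longrightarrow\quad Pr_*\{f\in F_n(\sigma^*)\}\ge1/2.$$

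Fixed classes have this property. So does every class that depends only on the set of sample points and can only grow when points are deleted, such as the classifiers having a given margin on the sample. For classes that survive resampling, the principle of small coordinate projections determines the rate of uniform convergence.

**Theorem 4.1** *There is an absolute constant $c$ for which the following holds. Let $F_n$ survive resampling and let $t\ge1/\sqrt n$. Each of the statements below implies the other two, with $Ct$ in place of $t$.*

1. *For every $\mu$,*
$$Pr\Big\{\sup_{f\in F_n(\sigma)}|\mathbb E_\mu f-\mathbb E_\sigma f|>t\Big\}\le1/4.$$

2. *For every $u\ge t$ there is a symmetric map $H$ such that $R(H(\zeta)/\zeta)\le nu$ for every $\zeta$ and, for every $\mu$,*
$$Pr\{F_n(\sigma)\not\subset H(\sigma,\tau)\}\le2e^{-cnu^2}.$$

3. *For every $u\ge t$ and every $\mu$,*
$$Pr\Big\{\sup_{f\in F_n(\sigma)}|\mathbb E_\mu f-\mathbb E_\sigma f|>u\Big\}\le2e^{-cnu^2}.$$

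**Proof.** Assume the first statement. The penalty that equals $t$ on $F_n(\sigma)$ and $\infty$ elsewhere is valid, and $\pi^*\le t$ on $F_n(\sigma)$. Theorem 3.1, with $p=1/4$ and $\delta=e^{-cnu^2}$, gives the other two statements for $u\ge Ct$, provided that $c$ is small enough.

The third statement implies the first by taking $u=Ct$. The inclusion in the second implies Assumption 2.1 of Mendelson and Philips (2004). Their Corollary 2.5 then gives

$$\Big(1-\frac1{16nu^2}\Big)Pr\Big\{\sup_{f\in F_n(\sigma)}|\mathbb E_\mu f-\mathbb E_\sigma f|>8u\Big\}\le2e^{-nu^2/2}+2e^{-cnu^2},$$

and again we take $u=Ct$. ∎

In particular, a sequence of such classes satisfies the law of large numbers uniformly in $\mu$ if and only if it is contained in symmetric classes with Rademacher averages $o(n)$, with probability tending to one uniformly in $\mu$. This extends the characterization in Mendelson (2002) from fixed to random classes.

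### 4.2 Luckiness

Declare the luckiness of $f$ to be $-\omega_p(f,\sigma)$ on samples and $-\rho(f,\zeta)$ on double samples. By parts 1 and 2 of Theorem 3.1, with probability at least $1-\delta$ and simultaneously for all $f$, the functions at least as lucky as $f$ on the double sample have Rademacher average at most $Cn(\omega_p(f,\sigma)+\sqrt{\ell/n})$. This is the ω-smallness condition, with size measured by Rademacher averages in place of packing numbers. By part 4, *the bootstrap median of every valid bound is matched by a luckiness bound*.

Often the median can be dropped. If $\pi(f,\sigma)$ is a concave function of the empirical measure, then Jensen's and Markov's inequalities give $\pi^*\le2\pi$. This covers:

- penalties that do not depend on the sample, such as PAC-Bayes penalties with a fixed prior;
- margin penalties, which are infima of affine functions of the empirical measure;
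- empirical Bernstein penalties, since the standard deviation is concave in the measure.

The theorem also produces new bounds. Let $L$ be any luckiness function, fix a level $a$, and put $F_n(\sigma):=\{g:L(g,\sigma)\ge a\}$. Take $\pi=0$ on $F_n(\sigma)$ and $\pi=\infty$ elsewhere. Let $\hat\omega(\sigma)$ be the bootstrap $3/4$-quantile of

$$\sup_{g\in F_n(\sigma^*)}|\mathbb E_\sigma g-\mathbb E_{\sigma^*}g|.$$

By part 3, with probability at least $1-\delta$, every $f$ with $Pr_*\{L(f,\sigma^*)\ge a\}\ge1/2$ satisfies

$$|\mathbb E_\mu f-\mathbb E_\sigma f|\le e\,\hat\omega(\sigma)+C\sqrt{\log(2/\delta)/n}.$$

No smallness condition on $L$ has to be verified.

### 4.3 Algorithmic Luckiness

A bound that is stated only for the output $\mathcal A(\sigma)$ of an algorithm may become vacuous after resampling, because $\mathcal A(\sigma^*)\neq\mathcal A(\sigma)$. In this situation Theorem 2.2 gives a different converse, which concerns a single measure $\mu$.

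A symmetric class is unchanged when sample points are exchanged with ghost points. A bound derived from it therefore holds simultaneously for all exchanges whose output stays in the class. Conversely, we show that robustness to exchanging any fixed fraction of the sample yields a small symmetric class.

Let $F_n$ be a symmetric map, for instance $F_n(\sigma)=\{\mathcal A(\sigma)\}$ for an algorithm that ignores the order of its input. For a longer sample, let $\bar F$ be the union of $F_n$ over its subsamples of size $n$. Fix an integer $k$ with $\eta n\le k\le n/4$, and put

$$\Gamma:=\sup\big\{|\mathbb E_\mu f-\mathbb E_\sigma f|:\ f\in\bar F(X_1,\dots,X_n,Y_1,\dots,Y_{2k})\big\}.$$

**Theorem 4.2** *Let $0<\delta<1$, and suppose that $Pr\{\Gamma>t\}\le\delta$ under $\mu$. Then there is a symmetric map $H$ such that $Pr\{F_n(\sigma)\not\subset H(\sigma,\tau)\}\le5\delta$ under $\mu$ and, for every $\zeta$,*

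$$R(H(\zeta)/\zeta)\le C_\eta\big(nt+\sqrt{n\log(2/\delta)}\big).$$

**Proof.** Fix the multiset of $2n$ points as before, and let $\delta_\zeta$ be the conditional probability that $\Gamma>t$. Let $S\subset M\subset M'$ be a uniformly random chain of index sets of sizes $n$, $n+k$ and $n+2k$. Then

$$n\Gamma=\sup_{f\in\bar F(M')}|f(S)-n\mathbb E_\mu f|.$$

Call $M'$ good if $Pr\{\Gamma\le t\,|\,M'\}\ge1/2$, and call $M$ good if $Pr\{M'\text{ good}\,|\,M\}\ge1/2$. By Markov's inequality, $M$ is good with probability at least $1-4\delta_\zeta$. Put $r:=nt+\sqrt n$.

If $M'$ is good, then $\mathbb E(n\Gamma|M')\le Cr$ by (2.2). By Jensen's inequality,

$$\sup_{f\in\bar F(M')}\big|f(M')-|M'|\,\mathbb E_\mu f\big|\le Cr. \tag{4.1}$$

Combining these two estimates with Lemma 3.3 gives $R(\bar F(M')/M')\le C_\eta r$.

Now let $M$ be good. It lies in some good $M'$, so $R(\bar F(M)/M)\le C_\eta r$. Given $M$, the supremum in (4.1), restricted to $\bar F(M)$, is a convex $\sqrt{2n}$-Lipschitz function of $\mathbf 1_{M'\setminus M}$. It is at most $Cr$ with probability at least $1/2$, so by (2.2) its mean is at most $Cr$. Centering by Jensen's inequality, we obtain

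$$\mathbb E\Big(\sup_{f\in\bar F(M)}\Big|f(M'\setminus M)-\frac k{n-k}f(M^c)\Big|\ \Big|\ M\Big)\le Cr.$$

Lemma 3.3 gives $R(\bar F(M)/M^c)\le C_\eta r$, and hence $R(\bar F(M)/\zeta)\le C_\eta r$.

Let $V_2(M):=\bar F(M)/\zeta$ if $M$ is good, and let $V_1(S):=F_n(S)/\zeta$ if $S$ lies in some good $M$. In all other cases take the empty set. All these sets have Rademacher average at most $C_\eta r$, and $V_1(S)\cap V_2(M)=F_n(S)/\zeta$ whenever $M$ is good. Theorem 2.2 and Lemma 2.7 give a set of the required size that contains $F_n(S)/\zeta$ with probability at least $1-\delta-4\delta_\zeta$. It remains to average over $\zeta$. ∎

Generalization alone would not suffice. Let $\mu$ be uniform on $[0,1]$ and let $n$ be even. Let $\mathcal A(\sigma)$ take the values $\pm1$ alternately along the sorted sample, and vanish elsewhere. Its true and empirical means are both zero. However, $|\mathcal A(\sigma)|$ has mean $1$ on $\sigma$ and mean $0$ on $\tau$. By symmetrization and contraction, any class that contains the output for half of the splits of $\zeta$ has Rademacher average at least $n/8$ on $\zeta$.

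### 4.4 A Bound That Does Not Survive Resampling

Finally, we show that $\pi^*$ cannot be replaced by $\pi$ in the converse. The example uses uniformity testing, as in Dughmi and Pour (2026).

**Proposition 4.3** *For every large $n$ there are a class $F$, a valid penalty $\pi$ and a measure $\mu_0$ such that, under $\mu_0$, with probability at least $2/3$,*

$$R\big(\{f:\ \pi(f,\sigma)\le Cn^{-1/4}\}/\sigma\big)\ge n/4.$$

**Proof.** Let $\mu_0$ be uniform on $\Omega=\{1,\dots,n\}$, and let $F=\{-1,1\}^\Omega$. Uniformity on $n$ points can be tested to accuracy $t$ from $C\sqrt n/t^2$ observations (Paninski, 2008; Valiant and Valiant, 2017). So for $t=Cn^{-1/4}$ there is a test which accepts $\sigma$ with probability at least $3/4$ under $\mu_0$, and with probability at most $1/4$ whenever $\|\mu-\mu_0\|_1>t$.

Put $\pi(f,\sigma):=|\mathbb E_{\mu_0}f-\mathbb E_\sigma f|+t$ if the test accepts, and $\pi(f,\sigma):=2$ otherwise. This penalty is valid.

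If $\sigma$ is drawn from $\mu_0$ and $f$ is uniform on $F$, then $\mathbb E(\mathbb E_{\mu_0}f-\mathbb E_\sigma f)^2\le1/n$. Hence, with probability $3/4-o(1)$ or more, the test accepts, at least half of $F$ has $\pi\le2t$, and $\sigma$ contains $m\ge n/2$ distinct points. The projection of $\{f:\pi(f,\sigma)\le2t\}$ onto these points contains half of $\{-1,1\}^m$, so its Rademacher average is at least $m/2$. ∎
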